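\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Bs}[1]{\boldsymbol{#1}}
\newcommand{\rspan}[1]{\left\langle #1 \right\rangle}
\newcommand{\alice}{\mathsf{A}}
\newcommand{\eve}{\mathsf{E}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Kbb}{\mathbb{K}}
\newcommand{\Ebb}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{remark}{\par\smallskip\noindent\textbf{Remark:}}{\par\smallskip}

\title{Multi-terminal Secrecy in Non-coherent Networks:\\
New Bounds and Tight Cases for\\ Long Packets and Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

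\begin{document}
\maketitle

\begin{abstract}
Alice sends $n_\alice$ packets of length $\ell$ over $\Fbb_q$ per time-slot
through a network that performs random linear network coding. Each of $m$
trusted receivers obtains $n_i\le n_\alice$ random combinations, a passive
eavesdropper obtains $n_\eve<n_\alice$, and public discussion is free.
We study the group secret key capacity when $\ell$ and $q$ are large and the
other parameters are fixed.

We give a scheme of asymptotic rate $\kappa(\ell-n_\alice)\log q$, where
$\kappa$ is the value of a finite linear program. We show that the capacity
is $\kappa\ell\log q+O(\ell+\log q)$ for any number of terminals if
$n_\eve\le\min_i n_i$, and for any $n_\eve$ if there are at most four trusted
terminals. For all parameters the leading term is optimal among linear
protocols, and within a factor of two of the optimum among all protocols.
The converse uses an entropy form of the finite field Kakeya theorem.
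\end{abstract}

\section{Introduction}

Secure network coding, initiated by Cai and Yeung \cite{CaiYeung}, protects a
multicast against an eavesdropper who sees fewer packets than the receivers.
Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AhlCs} showed that
public discussion can produce a secret key even when the eavesdropper has no
such disadvantage. Csisz\'ar and Narayan \cite{CsNa} and Gohari and Anantharam
\cite{GohAna} developed general bounds for groups of terminals.

Jafari Siavoshani and Fragouli \cite{JaFr} posed the group key problem for
non-coherent network coding. In each slot Alice injects $n_\alice$ packets of
length $\ell$, the receivers obtain $n_1\le\dots\le n_m$ random combinations
of them, and Eve obtains $n_\eve$. They gave a subspace coding scheme
\cite[Theorem~3]{JaFr} and an upper bound \cite[Theorem~2]{JaFr} with leading
term $\min[n_1,n_\alice-n_\eve]\,\ell\log q$. The two agree for $m=1$, but in
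general not for $m\ge2$. The gap can be large. If $n_i=n\le n_\eve$ for all
$i$, the rate of their scheme decays like $1/m$, whereas their upper bound
does not depend on $m$. Later capacity results cover erasure and nested
deterministic channels \cite{JaMiFrDi}, where the pairwise upper bound is
tight, and some finite linear sources with a fixed, known wiretap matrix
\cite{ViChKaZh}. We know of no later improvement for the model of \cite{JaFr}.

Our results concern long packets and large fields, with $m$ and the numbers of
packets fixed, $n_m\le n_\alice$, and $n_\eve<n_\alice$. We define a number
$\kappa$ by a linear program and prove the following.
\begin{itemize}
\item The rate $(\kappa-O(q^{-1}))(\ell-n_\alice)\log q$ is achievable. Here
$\kappa\ge n_1(1-n_\eve/n_\alice)$ for every $m$.
\item If $n_\eve\le n_1$, or if $m\le3$, the capacity over all interactive
protocols is
\[
C_s=\kappa\,\ell\log q+O(\ell+\log q).
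\]
The same holds in several further cases. For example, if $n_i=n\ge n_\eve$ and
$mn(n_\alice-n)\ge n_\alice^2$, the leading coefficient is
$n(1-n_\eve/n_\alice)$. Neither bound of \cite{JaFr} is tight in general.
\item For all parameters, $\kappa$ is the best leading coefficient of a linear
protocol, and no protocol has a leading coefficient as large as $2\kappa$.
\end{itemize}
Two questions are left open. For $m\ge4$ and $n_\eve>n_1$ we do not know in
general whether non-linear protocols can exceed $\kappa$. Also, at fixed
$\ell$ our bounds give the exact coefficient of $\log q$ in the above cases
only for protocols that use coding vectors and publish them, as in
\cite{JaFr}.

Several ideas come from earlier work. The scheme combines the matching of
channel states across time, due to Nazer et al.\ \cite{NaGaJaVi}, with a finite
field version of artificial noise alignment. Khisti \cite{Khisti} and Khisti
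and Zhang \cite{KhZh} used alignment to achieve $1-1/M$ secure degrees of
freedom in Gaussian multicast from $M$ antennas, which is the analogue of our
case $n_i=n_\eve=1$. The converse uses the principle that a receiver with an
unknown channel sees at least as much entropy as one with a known channel
\cite{LaAv,DaJa}. Mukherjee and Ulukus \cite{MuUl} applied this principle to
other secrecy problems, and also obtained a general converse for a weak
eavesdropper and a linear one for a strong eavesdropper. In our model one
transfer matrix acts on a whole packet, and we derive the principle from the
polynomial method for Kakeya sets \cite{Dvir,DKSS,GrRu}.

In \S\ref{sec:setup} we fix the notation, define $\kappa$, and state the
problem. The upper bounds are proved in \S\ref{sec:upper}. The scheme, the
capacity theorem, and its special cases are in \S\ref{sec:achv}.

\section{Notation and Setup}\label{sec:setup}

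\subsection{Notation}
The row span of $X$ is $\rspan{X}$, the relation $\sqsubseteq$ means ``is a
subspace of,'' and $[i:j]=\{i,\dots,j\}$. Logarithms are binary. Throughout,
\[
1\le n_1\le\dots\le n_m\le n_\alice<\ell,\qquad 0\le n_\eve<n_\alice,
\]
and we abbreviate
\[
d=n_\alice,\qquad k=n_\alice-n_\eve,\qquad \nu_s=n_1+\dots+n_s,\qquad \nu_0=0.
\]
Constants in $O(\cdot)$ depend only on $m$ and $d$.

\subsection{Preliminaries}\label{sec:prelim}

\begin{definition}\label{def:kappa}
Let $\Pi_1,\dots,\Pi_m\sqsubseteq\Kbb^d$ have dimensions $n_1,\dots,n_m$, where
$\Kbb$ is a field. This tuple \emph{realizes} a vector
$f=(f_0;f_1,\dots,f_m)$ of non-negative integers if some
$U\sqsubseteq\Kbb^d$ satisfies
\[
\dim U=f_0,\qquad \dim(U\cap\Pi_i)\ge f_i\quad (i\in[1:m]).
\]
We call $f$ \emph{admissible} if every tuple over $\mathbb{C}$ realizes it. Let
$\mc{P}$ be the convex hull of the admissible vectors, and put
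\begin{align}
\kappa&=\max\Big\{\min_{i\in[1:m]}f_i\ :\ f\in\mc{P},\ f_0\le k\Big\},
\label{eq:kappa}\\
\bar\kappa&=\min_{s\in[1:m]}\ \frac1s\min\Big[k+(\nu_s-d)^+,\
(s-1)k+\big(\nu_s-(s-1)d\big)^+\Big].\label{eq:kappabar}
\end{align}
\end{definition}

The term $s=1$ in \eqref{eq:kappabar} is $\min[k,n_1]$, the coefficient in the
upper bound of \cite{JaFr}.

Admissibility is a special case of the theory of general subrepresentations of
quivers \cite{Schofield,CB}. We need only the following standard facts. Suppose
that $\Kbb$ is algebraically closed and $f_i\le\min[f_0,n_i]$. The Grassmannian
of $f_0$-dimensional subspaces has dimension $f_0(d-f_0)$, and the condition
$\dim(U\cap\Pi_i)\ge f_i$ defines a Schubert variety in it of codimension
$f_i(d-n_i-f_0+f_i)^+$. General translates of these varieties intersect
properly, in any characteristic \cite{Kleiman}. Hence a general tuple realizes
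$f$ if and only if the product of the Schubert classes is non-zero. That
product is given by the Littlewood--Richardson rule and does not depend on the
field \cite[\S14.7]{Fulton}. Finally, the tuples that realize $f$ form a closed
set, because the Grassmannian is projective.

It follows that, over any algebraically closed field, every tuple realizes all
admissible vectors and a general tuple realizes no others. Thus
\eqref{eq:kappa} is an explicit linear program and $\kappa$ is rational.
Moreover, every admissible $f$ satisfies
\begin{equation}\label{eq:codim}
\sum_{i=1}^m f_i(d-n_i-f_0+f_i)^+\le f_0(d-f_0).
\end{equation}

By linear programming duality, there are a probability vector
$(\lambda_1,\dots,\lambda_m)$ and a number $c\ge0$ such that
\begin{equation}\label{eq:dual}
\sum_i\lambda_if_i\le\kappa+c(f_0-k)\qquad\text{for all } f\in\mc{P}.
\end{equation}
We fix them for the rest of the paper. Taking $f=0$ gives $ck\le\kappa$. Since
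$\kappa\le k$, we have $c\le1$.

\begin{definition}
Matrices $F_i\in\Fbb_q^{n_i\times d}$, $i\in[1:m]$, with row spans $\Pi_i$, are
\emph{regular} if the following hold.
\begin{enumerate}
\item Each $F_i$ has rank $n_i$.
\item For each $s$, $\dim(\Pi_1+\dots+\Pi_s)=\min[\nu_s,d]$ and
$\dim(\Pi_1\cap\dots\cap\Pi_s)=(\nu_s-(s-1)d)^+$.
\item Over every extension field of $\Fbb_q$, the row spans realize only
admissible vectors.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
Independent uniform matrices are regular with probability $1-O(q^{-1})$.
\end{lemma}
\begin{proof}
The first two conditions hold with this probability by the usual rank
estimates; see \cite[Lemma~1]{JaFr}. For the third, fix one of the finitely
many non-admissible $f$ with $f_0\le d$ and $f_i\le\min[f_0,n_i]$. The
conditions $\dim(U+\rspan{F_i})\le f_0+n_i-f_i$ are determinantal and defined
over $\mathbb{Z}$. By elimination theory, there is a finite list of integer
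polynomials in the entries of the $F_i$ whose vanishing is equivalent, over any
algebraically closed field, to the existence of such a $U$ of dimension $f_0$.
In each characteristic one of these polynomials is non-zero, since a general
tuple does not realize $f$. By the Schwartz--Zippel lemma it vanishes with
probability $O(q^{-1})$.
\end{proof}

We also use three facts about multiplicities of zeros
\cite[\S2 and Proposition~10]{DKSS}.
\begin{itemize}
\item[(M1)] For a polynomial in $v$ variables, multiplicity at least $r$ at a
point imposes $\binom{r+v-1}{v}$ linear conditions.
\item[(M2)] A Hasse derivative of order $j$ lowers a multiplicity by at most
$j$. A polynomial substitution does not lower it.
\item[(M3)] A non-zero polynomial $P$ in $v$ variables has average multiplicity
at most $\deg(P)/|\mc{S}|$ on a grid $\mc{S}^v$.
\end{itemize}

\subsection{Problem Statement}
The model is that of \cite{JaFr}. In slot $t\in[1:N]$ Alice (terminal $0$)
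sends $X_\alice[t]\in\Fbb_q^{d\times\ell}$, and node
$r\in\{1,\dots,m,\eve\}$ receives
\[
X_r[t]=F_r[t]X_\alice[t].
\]
The matrices $F_r[t]\in\Fbb_q^{n_r\times d}$ are uniform and independent over
$r$ and $t$. They are not given to any node.

The terminals hold independent private random variables $Q_0,\dots,Q_m$. Before
and after each slot they may talk in public for any number of rounds. Each
message is a function of the speaker's private variable, its observations so
far, and the earlier messages. Alice's inputs are functions of $Q_0$ and the
earlier messages. Let $D$ be the whole transcript. At the end, terminal $i$
computes a key $K_i\in\mc{K}_N$ from what it knows. A rate $R$ is achievable if
there are protocols with $N\to\infty$ and
\[
\tfrac1N\log|\mc{K}_N|\to R,\qquad \Pr[K_i\ne K_0]\to0\ \ \forall i,\qquad
\log|\mc{K}_N|-H(K_0|X_\eve^N,D)\to0 .
\]
The capacity $C_s$ is the supremum of the achievable rates.

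A protocol has \emph{open headers} if every input has the form
$X_\alice[t]=[\,I_d\ \ M[t]\,]$ and each receiver publishes the matrices
$F_i[t]$, which it reads from the first $d$ columns. A protocol is
\emph{linear} if, apart from a random seed announced by Alice, the private
variables are uniform vectors over $\Fbb_q$, and the inputs, the messages and
$K_0$ are affine functions of these vectors for each fixed value of the seed
and the transfer matrices. Such a protocol may mix all symbols of all slots.
The scheme of \cite{JaFr} is linear and has open headers.

\section{Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $q$ and every $\ell>d$ the following hold.
\begin{enumerate}
\item[(a)] $C_s\le\bar\kappa\,\ell\log q+O(\ell+\log q)$.
\item[(b)] If $n_\eve\le n_1$, then $C_s\le\kappa\,\ell\log q+O(\ell+\log q)$.
\item[(c)] For any $n_\eve$, every rate achieved by linear protocols is at most
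$\kappa\,\ell\log q+O(\ell+\log q)$.
\end{enumerate}
For protocols with open headers, each bound holds with $\ell\log q$ replaced by
$(\ell-d)\log q$ and with error term $O(\ell)$.
\end{theorem}

We first prove two entropy inequalities. We then reduce an arbitrary protocol
to a single pair of random variables, and prove the three parts in turn.

\subsection{Two Entropy Inequalities}
The first lemma is a Shannon entropy form of the merger analysis of Dvir et
al.\ \cite{DKSS}. Green and Ruzsa \cite[Theorem~1.3]{GrRu} proved a version
with a supremum over the coefficient $S$. We need the average, so we give a
proof, which uses the methods of these two papers.

\begin{lemma}\label{lem:kakeya}
Let $A,A'\in\Fbb_q^n$ have any joint distribution, and let $S$ be uniform on
$\Fbb_q^*$ and independent of $(A,A')$. Then, in bits,
\[
H(A)\le H(A+SA'\,|\,S)+2n+1 .
\]
\end{lemma}
\begin{proof}
Put $h=H(A+SA'|S)$ and fix $\epsilon\in(0,1)$. Let
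$(\Bs{A},\Bs{A}',\Bs{S})$ consist of $T$ independent copies, with $T$ large,
and write $\Bs{s}\cdot\Bs{a}'=(s_1a'_1,\dots,s_Ta'_T)$. By typicality, some set
$\mc{Z}$ of size at most $(q-1)^T2^{T(h+\epsilon)}$ contains
$(\Bs{S},\Bs{A}+\Bs{S}\cdot\Bs{A}')$ with probability tending to one.

Call $\Bs{a}\in\Fbb_q^{nT}$ \emph{good for $\mc{Z}$} if there is an $\Bs{a}'$
such that $(\Bs{s},\Bs{a}+\Bs{s}\cdot\Bs{a}')\in\mc{Z}$ for at least a fraction
$1-\epsilon$ of all $\Bs{s}\in(\Fbb_q^*)^T$. By Markov's inequality, $\Bs{A}$
is good with probability tending to one. So there are at least
$2^{T(H(A)-\epsilon)}$ good vectors. By a random choice and a union bound, at
most $q^{nT}2^{-T(H(A)-2\epsilon)}$ translates of the good set cover
$\Fbb_q^{nT}$. Apply the same translations to the second component of $\mc{Z}$,
and let $\mc{Z}'$ be the union. Every $\Bs{a}$ is good for $\mc{Z}'$, and
\begin{equation}\label{eq:Zup}
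|\mc{Z}'|\le(q-1)^Tq^{nT}2^{T(h-H(A)+3\epsilon)} .
\end{equation}
We claim that
\begin{equation}\label{eq:Zlow}
|\mc{Z}'|\ge\big((1-\epsilon)(q-1)/2\big)^{(n+1)T}.
\end{equation}
Suppose not. By (M1), for large $r$ there is a non-zero polynomial
$P(\Bs{s},\Bs{z})$ of degree less than $(1-\epsilon)(q-1)r$ with multiplicity at
least $2r$ on $\mc{Z}'$. Let $P^{(\gamma)}$ be a Hasse derivative in $\Bs{z}$ of
order less than $r$. Take any $\Bs{a}$, with its $\Bs{a}'$. By (M2), the
polynomial $P^{(\gamma)}(\Bs{s},\Bs{a}+\Bs{s}\cdot\Bs{a}')$ in $\Bs{s}$ has
multiplicity at least $r$ on a fraction $1-\epsilon$ of $(\Fbb_q^*)^T$. By (M3)
it is zero.

Write $P=\sum_\beta\Bs{s}^\beta P_\beta(\Bs{z})$, and choose $\beta$ of least
total degree with $P_\beta\ne0$. The coefficient of $\Bs{s}^\beta$ in the zero
polynomial above is $P_\beta^{(\gamma)}(\Bs{a})$. Hence $P_\beta$ has
multiplicity at least $r$ everywhere on $\Fbb_q^{nT}$. Its degree is less than
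$qr$, which contradicts (M3). This proves \eqref{eq:Zlow}.

Comparing \eqref{eq:Zup} with \eqref{eq:Zlow} and letting $\epsilon\to0$ gives
$H(A)-h\le n+1+n\log\frac{q}{q-1}\le2n+1$.
\end{proof}

\emph{For the rest of \S\ref{sec:upper}, entropies are measured in $q$-ary
symbols.} The second lemma is a Brascamp--Lieb inequality for finite vector
spaces; compare \cite{Christ}. We include a short proof by the doubling
argument (see, e.g., \cite{GeNa}).

\begin{lemma}\label{lem:BL}
If $F_1,\dots,F_m$ are regular, every random column $x\in\Fbb_q^d$ satisfies
\[
\sum_i\lambda_i\big(n_i-H(F_ix)\big)\le\kappa+c\big(n_\eve-H(x)\big).
\]
\end{lemma}
\begin{proof}
Let $\phi(x)=cH(x)-\sum_i\lambda_iH(F_ix)$. Among the distributions that
maximize $\phi$, choose one of largest entropy. It suffices to treat this one.
Let $x'$ be an independent copy, let $\alpha\in\Fbb_q^*$, and put
$z=x+\alpha x'$. We have
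\[
2H(x)=H(z)+H(x'|z),\qquad
2H(F_ix)=H(F_iz,F_ix')\ge H(F_iz)+H(F_ix'|z).
\]
So $2\phi(x)$ is at most $\phi(z)$ plus the average of $\phi$ over the
conditional laws of $x'$ given $z$. Therefore $z$ is also a maximizer, and
$H(z)\le H(x)=H(z|x')$. Thus $z$ is independent of $x'$.

This means that the law of $x$ is invariant under translation by
$\alpha(a-a')$, for all $a,a'$ in its support and all $\alpha$. Hence $x$ is
uniform on a coset of a subspace. Let $U$ be the space of rows that annihilate
this subspace. Then $d-H(x)=\dim U$ and
$n_i-H(F_ix)=\dim(U\cap\rspan{F_i})$. Regularity and \eqref{eq:dual} finish the
proof.
\end{proof}

\subsection{Reduction of a General Protocol}
For a general protocol put $X[t]=X_\alice[t]$, $L=\ell$ and
$\eta=d(n_\eve+\nu_m)$. For a protocol with open headers put $X[t]=M[t]$,
$L=\ell-d$ and $\eta=0$. A symbol without a time index denotes the whole
sequence, and products are taken slot by slot. Let $K=K_0$, $Y_r=F_rX$, and
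$W=(D,F_1,\dots,F_m)$.

We describe Eve by what she misses. Let $G[t]\in\Fbb_q^{d\times k}$ and
$V[t]\in\Fbb_q^{k\times L}$ be uniform matrices, independent of one another and
of $(K,X,W)$. Her observation is essentially $X+GV$.

\begin{lemma}\label{lem:reduce}
Along a sequence of protocols that achieves some rate, we have
\begin{align*}
H(K)&\le I(K;Y_i|W)+N\eta+o(N)\qquad(i\in[1:m]),\\
I(K;X+GV|G,W)&\le N\eta+O(NL/q)+o(N).
\end{align*}
\end{lemma}
\begin{proof}
The transfer matrices have total entropy $Nd(n_\eve+\nu_m)$, and with open
headers Eve already knows them. So secrecy gives
\begin{equation}\label{eq:leak}
I(K;W,F_\eve,Y_\eve)\le N\eta+o(N).
\end{equation}

Fix values of $W$ and $Y_i$. Once $W$ is fixed, the inputs and all the
receivers' observations are functions of $Q_0$. The private variables are
therefore consistent with these values exactly when two separate conditions
hold. One involves only $Q_i$, and says that terminal $i$ sends its part of the
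transcript. The other involves only $(Q_j)_{j\ne i}$. So $Q_i$ is conditionally
independent of $K$, and Fano's inequality gives
\[
H(K|W,Y_i)=H(K|W,Y_i,Q_i)\le H(K|K_i)=o(N).
\]
With \eqref{eq:leak}, this proves the first claim.

Eve is passive, so $F_\eve$ is independent of $(K,X,W)$. Both $F_\eve[t]$ and
$G[t]$ have full rank with probability $1-O(q^{-1})$. Given full rank, the
kernel of the first and the column space of the second are uniform
$k$-dimensional subspaces. We may thus couple the two matrices, independently
over $t$ and of $(K,X,W,V)$, so that these subspaces coincide with probability
$1-O(q^{-1})$. When they coincide, $X[t]+G[t]V[t]$ is a uniformly random
solution $Z$ of $F_\eve[t]Z=Y_\eve[t]$, which Eve can generate herself. Each
other slot contributes at most $dL$ symbols. The second claim now follows from
\eqref{eq:leak}.
\end{proof}

From now on we condition on a value of $W$ and omit it from the notation. The
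matrices $F_i[t]$, $i\in[1:m]$, are then constants. Let $N'$ be the number of
slots in which they are not regular, and put
\[
I_i=I(K;Y_i),\qquad J=I(K;X+GV|G).
\]
We write $a\lesssim b$ for $a\le b+O(J+N'L+NL/\log q)$.

Suppose that, for some fixed probability vector $\mu$ and every value of $W$,
\begin{equation}\label{eq:goal}
\sum_i\mu_iI_i\lesssim\gamma NL .
\end{equation}
Averaging over $W$ and using Lemmas~\ref{lem:regular} and~\ref{lem:reduce}
gives $R\le\gamma L\log q+O(L+\eta\log q)$ bits. Hence each part of
Theorem~\ref{thm:upper}, including its version for open headers, reduces to an
inequality of the form \eqref{eq:goal}.

Let $\Phi[t]$ be fixed matrices with $d$ columns and at most $md$ rows. For a
fixed sequence $g$ of $d\times k$ matrices define
\[
\rho_\Phi(g)=I\big(V;\Phi(X+gV)\,|\,K\big)
=H\big(\Phi(X+gV)|K\big)-H(\Phi X|K),\qquad
\bar\rho_\Phi=\Ebb\,\rho_\Phi(G).
\]
Note that $0\le\rho_\Phi(g)\le L\sum_t\rank g[t]\le kNL$. The next lemma lets
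us replace the random $G$ by any $g$ that suits the receivers' matrices.

\begin{lemma}\label{lem:special}
For every fixed $g$,
\begin{align}
H\big(\Phi(X+gV)\big)&\lesssim H\big(\Phi(X+GV)\,|\,G\big),\label{eq:semi}\\
\rho_\Phi(g)+I\big(K;\Phi(X+gV)\big)&\lesssim\bar\rho_\Phi.\label{eq:key}
\end{align}
\end{lemma}
\begin{proof}
Replace $g[t]$ by $G[t]$ one slot at a time. At step $t$, condition on
$G[1],\dots,G[t-1]$ and on the current outputs of all the other slots. Write
$G[t]=g[t]+SG'$, where $S\in\Fbb_q^*$ and $G'\in\Fbb_q^{d\times k}$ are uniform
and independent. For each value of $G'$, apply Lemma~\ref{lem:kakeya} to
\[
A=\Phi[t]\big(X[t]+g[t]V[t]\big),\qquad A'=\Phi[t]G'V[t].
\]
The step lowers the joint entropy by at most $(2mdL+1)/\log q$ symbols. Summing
over $t$ gives \eqref{eq:semi}.

Now subtract $H(\Phi X|K)$ from both sides. The left side becomes the left side
of \eqref{eq:key}. The right side becomes
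$\bar\rho_\Phi+I(K;\Phi(X+GV)|G)\le\bar\rho_\Phi+J$.
\end{proof}

\subsection{Upper Bound for Arbitrary Protocols}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
We prove \eqref{eq:goal} for each of the two terms in \eqref{eq:kappabar}, with
$\mu$ uniform on $[1:s]$.

\emph{First term.} Let $\Phi_i$ be the stack of $F_1,\dots,F_i$, and put
$\rho_{\Phi_0}=0$ and $\delta_i=(\nu_i-d)^+-(\nu_{i-1}-d)^+$. In a regular slot,
$F_i[t]$ has $n_i-\delta_i$ rows that are independent modulo
$\rspan{\Phi_{i-1}[t]}$. Given $g$, we can therefore choose a $g'[t]$ that is
annihilated by these rows and satisfies
$\Phi_{i-1}[t]g'[t]=\Phi_{i-1}[t]g[t]$. In the other slots take $g'[t]=g[t]$.

The variable $\Phi_i(X+g'V)$ contains $\Phi_{i-1}(X+gV)$, so
$\rho_{\Phi_i}(g')\ge\rho_{\Phi_{i-1}}(g)$. It also contains all but at most
$(\delta_iN+dN')L$ symbols of $Y_i$. Applying \eqref{eq:key} to $g'$ and
averaging over $g$, we obtain
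\[
\bar\rho_{\Phi_{i-1}}+I_i\lesssim\bar\rho_{\Phi_i}+\delta_iNL .
\]
The sum over $i\le s$ telescopes, and $\bar\rho_{\Phi_s}\le kNL$. Hence
\[
I_1+\dots+I_s\lesssim\big(k+(\nu_s-d)^+\big)NL .
\]

\emph{Second term.} Take $\Phi[t]=I_d$ and drop the subscript. We first show
that $\rho$ is subadditive. Let $V'$ be an independent copy of $V$. Since
$V'-V$ is independent of $(K,X,V)$, adding $g'(V'-V)$ cannot lower entropy.
Thus
\begin{align*}
H\big(X+(g+g')V|K\big)&\le H(X+gV+g'V'|K)\\
&=H(X+gV|K)+I(V';X+gV+g'V'|K)\\
&\le H(X+gV|K)+\rho(g'),
\end{align*}
where the last step is data processing. So $\rho(g+g')\le\rho(g)+\rho(g')$.

In a regular slot, $\sum_{i\le s}\ker F_i[t]$ has codimension
$\tau=(\nu_s-(s-1)d)^+$. So any $g$ can be written as $g_0+g_1+\dots+g_s$, where
$F_ig_i=0$ for $i\ge1$ and $\rank g_0[t]\le\tau$ in regular slots. Then
$\rho(g_0)\lesssim\tau NL$. For $i\ge1$, the variable $X+g_iV$ determines $Y_i$,
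so \eqref{eq:key} gives $I_i+\rho(g_i)\lesssim\bar\rho$. By subadditivity,
\[
I_1+\dots+I_s+\rho(g)\lesssim s\bar\rho+\tau NL .
\]
Averaging over $g$ gives $I_1+\dots+I_s\lesssim((s-1)k+\tau)NL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $\Delta=dNL-H(X+GV|G)\ge0$. Since $n_i\ge n_\eve$, we have $d-n_i\le k$. So
we can choose $g[t]$ of rank $d-n_i$ with $F_i[t]g[t]=0$. Then $X+gV$ determines
$Y_i$, and
\[
H(X+gV)\ge H(Y_i)+H(X+gV|X)=H(Y_i)+(d-n_i)NL.
\]
By \eqref{eq:semi},
\begin{equation}\label{eq:b1}
H(Y_i)\lesssim n_iNL-\Delta .
\end{equation}
On the other hand,
\[
H(X|K)\ge H(X+GV|G,K)-kNL=n_\eve NL-\Delta-J .
\]
List the $NL$ columns of $X$ as $x_1,x_2,\dots$, with $x_j$ in slot $t_j$. Then
$H(Y_i|K)\ge\sum_jH(F_i[t_j]x_j\,|\,K,x_1,\dots,x_{j-1})$. Apply
Lemma~\ref{lem:BL} to the conditional law of each $x_j$. For a column in a
non-regular slot, the lemma fails by at most $O(1)$. Summing over $j$ gives
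\begin{equation}\label{eq:b2}
\sum_i\lambda_i\big(n_iNL-H(Y_i|K)\big)
\lesssim\kappa NL+c\big(n_\eve NL-H(X|K)\big)\lesssim\kappa NL+c\Delta .
\end{equation}
By \eqref{eq:b1} and \eqref{eq:b2},
$\sum_i\lambda_iI_i\lesssim\kappa NL-(1-c)\Delta$. Since $c\le1$, this is
\eqref{eq:goal} with $\gamma=\kappa$.
\end{proof}

\subsection{Upper Bound for Linear Protocols}
The differentiation step below is a form of a standard argument about matrices
of maximal rank in a linear space \cite{Flanders}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Given $W$, the pair $(K,X)$ is uniform on an affine space. Write a linear
functional of $X$ as $\sum_t\tr(\xi[t]X[t])$, where $\xi[t]$ is an $L\times d$
matrix. Let $\mc{A}$ be the space of functionals that are constant, and let
$\mc{B}\sqsupseteq\mc{A}$ be the space of those determined by $K$. Let
$\mc{V}_i$ consist of the $\xi$ with $\rspan{\xi[t]}\sqsubseteq\rspan{F_i[t]}$
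for all $t$, and put $\Gamma_g(\xi)=\xi g$. Then
\begin{align*}
I_i&=\dim(\mc{B}\cap\mc{V}_i)-\dim(\mc{A}\cap\mc{V}_i),\\
J&=\Ebb\big[\dim(\mc{B}\cap\ker\Gamma_G)-\dim(\mc{A}\cap\ker\Gamma_G)\big].
\end{align*}

Now regard the entries of $g$ as indeterminates, extend all the spaces to
$\Kbb=\Fbb_q(g)$, and write $\Gamma$ for the resulting map. Put
\[
\mc{N}=\mc{A}\cap\ker\Gamma,\qquad e=\dim(\mc{B}\cap\ker\Gamma)-\dim\mc{N}.
\]
Substituting values for $g$ cannot lower the dimension of either kernel. A
largest non-zero minor of $\Gamma|_{\mc{A}}$ has degree at most $kNL$, and it has
multiplicity at least $j$ wherever the rank drops by $j$. By (M3), the average
drop is at most $kNL/q$. Therefore $e\le J+kNL/q$.

Let $C[t]\sqsubseteq\Kbb^L$ be spanned by the columns of all the $\xi[t]$ with
$\xi\in\mc{N}$. We claim that $\Gamma(\mc{A})$ contains every sequence of
$L\times k$ matrices whose columns in slot $t$ lie in $C[t]$. To see this, take
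$\xi\in\mc{N}$ and differentiate $\xi g=0$ with respect to the $(a,b)$ entry of
$g[t]$. We find that $-\Gamma(\partial\xi)$ is zero except in column $b$ of slot
$t$, where it equals column $a$ of $\xi[t]$. Also $\partial\xi\in\mc{A}$, because
$\mc{A}$ is defined over $\Fbb_q$. The claim follows by linearity.

Choose $L\times L$ matrices $\Lambda[t]$ with kernel $C[t]$, and consider the map
$\xi\mapsto\Lambda\xi$. It sends each $\mc{V}_i$ into itself and annihilates
$\mc{N}$. Hence
\begin{equation}\label{eq:c1}
\dim\Lambda\mc{B}\le\dim\mc{B}-\dim\mc{N}\le kNL+e .
\end{equation}
If $\xi\in\mc{B}$ and $\Lambda\xi=0$, the claim gives
$\Gamma(\xi)\in\Gamma(\mc{A})$. So $\xi$ lies in
$\mc{A}+(\mc{B}\cap\ker\Gamma)$, which contains $\mc{A}$ with codimension $e$.
It follows that
\begin{equation}\label{eq:c2}
\dim(\Lambda\mc{B}\cap\mc{V}_i)\ge\dim\Lambda(\mc{B}\cap\mc{V}_i)\ge I_i-e .
\end{equation}

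Finally, order the $NL$ rows of $\xi$, with row $j$ in slot $t_j$. Let
$U_j\sqsubseteq\Kbb^d$ consist of the $j$th rows of those elements of
$\Lambda\mc{B}$ whose earlier rows vanish. Then
\[
\dim\Lambda\mc{B}=\sum_j\dim U_j,\qquad
\dim(\Lambda\mc{B}\cap\mc{V}_i)\le\sum_j\dim\big(U_j\cap\rspan{F_i[t_j]}\big).
\]
Apply \eqref{eq:dual} to each $U_j$ in a regular slot and sum over $j$. With
\eqref{eq:c1} and \eqref{eq:c2}, this gives
$\sum_i\lambda_iI_i\le\kappa NL+2e+O(N'L)\lesssim\kappa NL$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} improves the coefficient of $\ell\log q$. For short
packets its error term matters, and the bound of \cite{JaFr} can be smaller.
\end{remark}

\section{Asymptotic Achievability Scheme}\label{sec:achv}

The scheme of \cite{JaFr} uses independent subspaces, each lying in the
intersection of some receivers' spaces. We allow dependencies between the
subspaces of different receivers. We also code across slots in which the
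receivers have the same row spans. Eve's row spans still vary over these slots.

The first step is to realize the optimum of \eqref{eq:kappa} over $\Fbb_q$
itself, using nested subspaces.

\begin{lemma}\label{lem:chain}
Let $\Pi_i\sqsubseteq\Fbb_q^d$ have dimension $n_i$, for $i\in[1:m]$. There is a
random subspace $U\sqsubseteq\Fbb_q^d$, whose possible values form a chain, such
that
\begin{equation}\label{eq:chain}
\Ebb\dim U\le k,\qquad \Ebb\dim(U\cap\Pi_i)\ge\kappa\quad(i\in[1:m]).
\end{equation}
\end{lemma}
\begin{proof}
All admissible vectors are realized over the algebraic closure of $\Fbb_q$, and
hence over some finite extension $\Kbb$. So there are distributions on subspaces
of $\Kbb^d$ that satisfy \eqref{eq:chain}. Choose one that maximizes
$\Ebb(\dim U)^2$. By averaging, we may assume that it is invariant under the
Galois group of $\Kbb/\Fbb_q$.

Suppose that its support contains incomparable subspaces $U$ and $U'$. Move an
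equal small mass from each of them to $U\cap U'$ and $U+U'$. This preserves
$\Ebb\dim U$ and strictly raises $\Ebb(\dim U)^2$. It also preserves
\eqref{eq:chain}, because
\[
\dim\big((U+U')\cap\Pi_i\big)+\dim(U\cap U'\cap\Pi_i)
\ge\dim(U\cap\Pi_i)+\dim(U'\cap\Pi_i).
\]
This contradiction shows that the support is a chain. A chain has at most one
member of each dimension. So each member is Galois invariant, and is therefore
defined over $\Fbb_q$.
\end{proof}

\begin{theorem}\label{thm:achv}
Linear protocols with open headers achieve the rate
\[
\big(\kappa-O(q^{-1})\big)(\ell-n_\alice)\log q .
\]
Moreover, $\kappa\ge n_1(1-n_\eve/n_\alice)$ for every $m$.
\end{theorem}
\begin{proof}
The vectors $0$ and $(d;n_1,\dots,n_m)$ are admissible. Mixing them gives
$\kappa\ge n_1k/d$, which is the last claim.

\emph{Parameters.} Given a tuple $\Pi=(\Pi_i)$, take $U$ from
Lemma~\ref{lem:chain}. Choose a basis $e_1,\dots,e_d$ such that each value of $U$
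is spanned by an initial segment. Let $\mc{J}_i$ be the set of $a$ for which
$\Pi_i$ contains a vector in $e_a+\rspan{e_1,\dots,e_{a-1}}$. Then
$\dim(U\cap\Pi_i)=|\mc{J}_i\cap[1:\dim U]|$. So the numbers
$\theta_a=\Pr[\dim U\ge a]$ solve
\begin{equation}\label{eq:theta}
1\ge\theta_1\ge\dots\ge\theta_d\ge0,\qquad \sum_a\theta_a\le k,\qquad
\sum_{a\in\mc{J}_i}\theta_a\ge\kappa\quad(i\in[1:m]).
\end{equation}
For given $m$ and $d$ there are finitely many such systems, and they have
rational data. Hence there is an integer $B=O(1)$ such that $\kappa B$ is an
integer and every solvable system has a solution with all $b_a=B\theta_a$
integers. We use such a solution and put $b=\sum_ab_a\le kB$. We may assume
$q>\max[B,m]$, since smaller $q$ are absorbed by the term $O(q^{-1})$. Fix
distinct $\alpha_1,\dots,\alpha_B\in\Fbb_q^*$.

\emph{Transmission.} Alice sends $[\,I_d\ \ M[t]\,]$ with independent uniform
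$M[t]$, and the receivers publish their matrices. A slot is discarded if some
$F_i[t]$ is rank deficient, which has probability $O(q^{-1})$. The other slots
are divided into groups of $B$ slots that have the same tuple
$\Pi=(\rspan{F_i[t]})_i$. The number of slots left over is bounded as
$N\to\infty$. Number the slots of a group $1,\dots,B$, and define the $b$ packets
\[
y_{a,j}=\sum_{t=1}^B\alpha_t^{\,j}\,e_aM[t],\qquad a\in[1:d],\quad 0\le j<b_a .
\]

\emph{Agreement.} If $a\in\mc{J}_i$, then $\Pi_i$ contains a vector
$v=e_a+\sum_{a'<a}v_{a'}e_{a'}$, and receiver $i$ knows $vM[t]$ in every slot of
the group. For $j<b_a$ it can therefore compute
$y_{a,j}+\sum_{a'<a}v_{a'}y_{a',j}$. All the terms are defined, because
$b_{a'}\ge b_a$. These combinations are triangular, hence independent, and by
\eqref{eq:theta} there are at least $\kappa B$ of them.

Keep $\kappa B$ of them for each receiver. This gives $m$ subspaces of $\Fbb_q^b$
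of equal dimension. They have a common complement, which can be built one vector
at a time because $m<q$ proper subspaces cannot cover $\Fbb_q^b$. Alice publishes
the $b-\kappa B$ combinations given by a basis of this complement. Every terminal
now knows all the $y_{a,j}$. The \emph{raw key} of the group consists of
$\kappa B$ further combinations that complete the published ones to a basis.

\emph{Secrecy.} The packets $y_{a,j}$ and Eve's $Bn_\eve$ packets are
combinations of the $dB$ rows of $M[1],\dots,M[B]$. Call the group
\emph{successful} if all their coefficient vectors are linearly independent. In
that case the raw key is uniform given Eve's packets and the discussion.

We exhibit one choice of Eve's matrices that gives success. Lay intervals
$\mc{T}_1,\dots,\mc{T}_d$ of lengths $b_1,\dots,b_d$ end to end around the cycle
$[1:B]$. Since $b\le kB$, each $t$ lies in at most $k$ of them. Let the rows of
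$F_\eve[t]$ be $n_\eve=d-k$ distinct vectors $e_a$ with $t\notin\mc{T}_a$. A
combination of the $y_{a,j}$ has coefficient vector $\sum_ap_a(\alpha_t)e_a$ in
slot $t$, where $p_a$ is a polynomial of degree less than $b_a$. If it lies in
Eve's span, then $p_a(\alpha_t)=0$ for all $t\in\mc{T}_a$, so every $p_a$ is zero.

Consequently some maximal minor of the coefficient matrix is a non-zero
polynomial, of degree at most $Bn_\eve$, in the entries of Eve's matrices. These
matrices are independent of the grouping. So the groups succeed independently,
each with probability at least $1-Bn_\eve/q$.

\emph{Privacy amplification.} Given Eve's view, the concatenated raw key is
uniform on an affine space. By Hoeffding's inequality, this space has dimension
at least $N(\kappa-O(q^{-1}))(\ell-d)$, except with probability exponentially
small in $N$. The terminals apply a public, uniformly random linear map whose
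output is shorter than this by $\epsilon N$ symbols. The map is surjective on the
affine space except with exponentially small probability. This gives the required
secrecy, and $\epsilon>0$ is arbitrary.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:upper}(c), $\kappa$ is never smaller than the coefficient in
\cite[Theorem~3]{JaFr}. The price is delay, since $N$ must be large enough for
the receivers' row spans to repeat.
\end{remark}

We can now state the main result.

\begin{theorem}\label{thm:main}
The secret key capacity satisfies
\begin{equation}\label{eq:main}
C_s=\kappa\,\ell\log q+O(\ell+\log q)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $n_\eve\le n_1$, with $m$ arbitrary;
\item[(ii)] $m\le3$, with $n_\eve$ arbitrary;
\item[(iii)] $\nu_m\le d$, or $\nu_m\ge(m-1)d$, or $\nu_s=d$ for some $s$.
\end{enumerate}
In cases (ii) and (iii), $\kappa=\bar\kappa$. In all three cases, the best rate
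with open headers is $\kappa(\ell-d)\log q+O(\ell)$. For all parameters,
\eqref{eq:main} holds for the best rate of linear protocols, and
\[
\kappa\le\liminf_{\ell,q\to\infty}\frac{C_s}{\ell\log q}
\le\limsup_{\ell,q\to\infty}\frac{C_s}{\ell\log q}\le\bar\kappa<2\kappa .
\]
\end{theorem}
\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:achv} give case (i), the statement on
linear protocols, and the last display apart from $\bar\kappa<2\kappa$. In
particular, $\kappa\le\bar\kappa$. The remaining claims follow from the same two
theorems together with Lemma~\ref{lem:compare} and
Proposition~\ref{prop:four} below.
\end{proof}

\begin{lemma}\label{lem:compare}
In case (iii), $\kappa\ge\bar\kappa$. In general, if $s\in[1:m]$ is the largest
index with $\nu_s\le d$, then $\bar\kappa<(1+1/s)\kappa$.
\end{lemma}
\begin{proof}
To show that a vector is admissible, it suffices to realize it for a general
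complex tuple. For such a tuple $\Pi_1,\dots,\Pi_s$ are independent. So $\mc{P}$
contains
\begin{equation}\label{eq:private}
(x_1+\dots+x_s;\,x_1,\dots,x_s,0,\dots,0)\qquad\text{for all real } 0\le x_i\le n_i .
\end{equation}
Also $\bar\kappa\le\min[n_1,k/s]$. If $s=m$, taking every $x_i$ equal to this
minimum gives $\kappa\ge\bar\kappa$.

Let $s<m$ and put $\theta=n_1/n_{s+1}$. For $i\le s$ we have
$\theta n_i\le n_1\le n_i$, so we can choose $x_i\in[0,n_i]$ with
$\theta n_i+(1-\theta)x_i=n_1$. Mix $(d;n_1,\dots,n_m)$ and \eqref{eq:private}
with weights $\theta$ and $1-\theta$. The result has $f_i\ge n_1$ for all
$i\ge1$, and $f_0=s^*n_1$, where
\[
s^*=s+(d-\nu_s)/n_{s+1}<s+1 .
\]
Scaling this point towards $0$ gives $\kappa\ge\min[n_1,k/s^*]$. This proves the
general bound, and also the case $\nu_s=d$.

Finally, let $\nu_m\ge(m-1)d$. The annihilators of general $\Pi_i$ are then
independent. So there is a basis in which $\Pi_i$ is spanned by all but $d-n_i$
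of the vectors, and the omitted sets are disjoint. Taking coordinate subspaces
for $U$ shows that $\mc{P}$ contains $(x;x-x_1,\dots,x-x_m)$ whenever
\[
x=x_0+\dots+x_m,\qquad 0\le x_0\le\nu_m-(m-1)d,\qquad 0\le x_i\le d-n_i .
\]
Impose also $x_i\le k-\bar\kappa$ for $i\ge1$. Let $1,\dots,r$ be the indices with
$d-n_i>k-\bar\kappa$. The largest possible $x$ is then
$\nu_r-(r-1)d+r(k-\bar\kappa)$. For $r=0$ this equals $d\ge k$. For $r\ge1$ it is
at least $k$ by \eqref{eq:kappabar}, since $\nu_r\ge(r-1)d$. So we can take
$x=k$, and then $x-x_i\ge\bar\kappa$ for all $i\ge1$.
\end{proof}

\subsection{Special Case: Up to Four Terminals}

\begin{proposition}\label{prop:four}
If $m\le3$, then $\kappa=\bar\kappa$. For $m=2$ this is
\[
\min\Big[n_1,\ k,\ \frac{k+(n_1+n_2-d)^+}{2}\Big].
\]
For $m=3$ it is the minimum of this expression and the two numbers
\[
\frac{k+(n_1+n_2+n_3-d)^+}{3},\qquad \frac{2k+(n_1+n_2+n_3-2d)^+}{3}.
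\]
\end{proposition}
\begin{proof}
We know that $\kappa\le\bar\kappa$. By Lemma~\ref{lem:compare}, the only case
left is $m=3$ with $d<\nu_3<2d$. Take a general complex tuple. Call $(a,r)$
\emph{available} if some $U$ of dimension at most $a$ meets every $\Pi_i$ in
dimension at least $r$. As a function of a real $k$, the value
\eqref{eq:kappa} is concave and non-decreasing. Its graph lies on or above the
available pairs, which include $(0,0)$.

Suppose that $n_2+n_3<d$, and put $p=\nu_3-d<n_1$. The triples
$(v_1,v_2,v_3)$ with $v_i\in\Pi_i$ and $v_1+v_2+v_3=0$ form a space of dimension
$p$. Its three projections are injective, because the $\Pi_i$ meet pairwise
trivially, and their images span a space of dimension $2p$. So $(2p,p)$ is
available. Adding $n_1-p$ vectors from each $\Pi_i$ shows that $(3n_1-p,n_1)$ is
available. Hence
\[
\kappa\ge\min\big[k/2,\ (k+p)/3,\ n_1\big]\ge\bar\kappa .
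\]

Suppose that $n_2+n_3\ge d$, and put $p=(\nu_2-d)^+$. Each pairwise intersection
has dimension at least $p$, and the triple intersection is trivial. Taking $p$
dimensions from each pairwise intersection shows that $(3p,2p)$ is available.
In particular, $2p\le n_1$.

Next, the images of $\Pi_2$ and $\Pi_3$ in $\mathbb{C}^d/\Pi_1$ have a common
subspace of dimension $n_1-p$. Indeed, if $n_3\ge d-n_1$, they share the whole
image of $\Pi_2$, of dimension $n_2-p$. Otherwise $p=0$, and they share at least
$n_2+n_3-(d-n_1)\ge n_1$ dimensions. The preimage of this common subspace has
dimension $2n_1-p$ and meets every $\Pi_i$ in dimension at least $n_1$. So
$(2n_1-p,n_1)$ is available, and
\[
\kappa\ge\min\big[2k/3,\ (k+p)/2,\ n_1\big]\ge\bar\kappa .\qedhere
\]
\end{proof}

\begin{example}
The two examples in \cite{JaFr} have $m=2$ and $d=60$. For $n_1=n_2=15$ we get
$\kappa=\min[15,k/2]$, and for $n_1=n_2=45$ we get
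$\kappa=\min[45,k,(k+30)/2]$. These are the achievable coefficients found there.
So, for long packets and large fields, the gap in those examples was entirely in
the upper bound.
\end{example}

\subsection{Special Case: Symmetric Receivers}

\begin{corollary}\label{cor:sym}
Let $n_1=\dots=n_m=n<n_\alice$. Then
\[
C_s=n\Big(1-\frac{n_\eve}{n_\alice}\Big)\ell\log q+O(\ell+\log q)
\]
under any one of the following conditions:
\begin{enumerate}
\item $n_\eve\le n$ and $mn(d-n)\ge d^2$;
\item $n$ divides $d$ and $m\ge d/n$;
\item $d-n$ divides $d$ and $m\ge d/(d-n)$.
\end{enumerate}
If $mn(d-n)\ge d^2$, the same expression is the best rate of linear protocols for
every $n_\eve<n_\alice$.
\end{corollary}
\begin{proof}
We have $\kappa\ge nk/d$ by Theorem~\ref{thm:achv}. Under the second or third
condition, taking $s=d/n$ or $s=d/(d-n)$ in \eqref{eq:kappabar} gives
$\bar\kappa\le nk/d$, and Theorem~\ref{thm:upper}(a) applies.

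It remains to show that $\kappa\le nk/d$ when $mn(d-n)\ge d^2$. It is enough to
show that $\frac1m\sum_{i\ge1}f_i\le nf_0/d$ for every admissible $f$. This is
clear if $f_0\in\{0,d\}$. Otherwise, the function $x\mapsto x(d-n-f_0+x)^+$ is
convex on $x\ge0$ and strictly increasing from $x=nf_0/d$ on. If the inequality
failed, Jensen's inequality would make the left side of \eqref{eq:codim} larger
than
\[
m\cdot\frac{nf_0}{d}\cdot\frac{(d-n)(d-f_0)}{d}\ge f_0(d-f_0),
\]
which is impossible.
\end{proof}

\begin{example}
Let $n_i=n\le n_\eve$, and run the scheme of \cite[Theorem~3]{JaFr} with any
number $d'$ of injected packets, where $n_\eve<d'\le d$. It gives a weight
$\theta_{\mc{J}}$ to each set $\mc{J}$ of receivers, and the weights sum to at
most $d'-n_\eve\le d'-n$. A weight can be positive only if the subspaces in
$\mc{J}$ have a non-trivial intersection, which requires $|\mc{J}|(d'-n)<d'$. So
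the coefficient achieved is at most
$\frac1m\sum_{\mc{J}}|\mc{J}|\theta_{\mc{J}}\le d/m$.

For $n_\alice=60$ and $n=n_\eve=30$, the lower bound of \cite{JaFr} thus has
coefficient at most $60/m$, and its upper bound has coefficient $30$. By
Corollary~\ref{cor:sym}, $C_s/(\ell\log q)\to15$ as $\ell,q\to\infty$, for every
fixed $m\ge2$.
\end{example}

\begin{thebibliography}{99}

\bibitem{JaFr} M.~Jafari Siavoshani and C.~Fragouli, ``Multi-terminal secrecy in
a linear non-coherent packetized networks,'' in \emph{Proc. NetCod}, 2012,
arXiv:1206.3133.

\bibitem{CaiYeung} N.~Cai and R.~W. Yeung, ``Secure network coding,'' in
\emph{Proc. IEEE ISIT}, 2002.

\bibitem{Maurer} U.~M. Maurer, ``Secret key agreement by public discussion from
common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{AhlCs} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information
theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf.
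Theory}, vol.~39, 1993.

\bibitem{CsNa} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for
multiterminal channel models,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{GohAna} A.~A. Gohari and V.~Anantharam, ``Information-theoretic key
agreement of multiple terminals, Part II: Channel model,'' \emph{IEEE Trans.
Inf. Theory}, vol.~56, 2010.

\bibitem{JaMiFrDi} M.~Jafari Siavoshani, S.~Mishra, C.~Fragouli, and S.~N.
Diggavi, ``Group secret key agreement over state-dependent wireless broadcast
channels,'' arXiv:1604.02380.

\bibitem{ViChKaZh} P.~K. Vippathalla, C.~Chan, N.~Kashyap, and Q.~Zhou,
``Wiretap secret key agreement via secure omniscience,'' arXiv:2112.00394.

\bibitem{NaGaJaVi} B.~Nazer, M.~Gastpar, S.~A. Jafar, and S.~Vishwanath,
``Ergodic interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol.~58,
2012.

\bibitem{Khisti} A.~Khisti, ``Interference alignment for the multi-antenna
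compound wiretap channel,'' arXiv:1002.4548.

\bibitem{KhZh} A.~Khisti and D.~Zhang, ``Artificial-noise alignment for secure
multicast using multiple antennas,'' arXiv:1211.4649.

\bibitem{LaAv} S.~Lashgari and A.~S. Avestimehr, ``Blind MIMOME wiretap channel
with delayed CSIT,'' arXiv:1405.0521.

\bibitem{DaJa} A.~Gholami Davoodi and S.~A. Jafar, ``Aligned image sets under
channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the
collapse of degrees of freedom under finite precision CSIT,'' arXiv:1403.1541.

\bibitem{MuUl} P.~Mukherjee and S.~Ulukus, ``Secrecy in MIMO networks with no
eavesdropper CSIT,'' arXiv:1610.03475.

\bibitem{Dvir} Z.~Dvir, ``On the size of Kakeya sets in finite fields,''
\emph{J. Amer. Math. Soc.}, vol.~22, 2009.

\bibitem{DKSS} Z.~Dvir, S.~Kopparty, S.~Saraf, and M.~Sudan, ``Extensions to the
method of multiplicities, with applications to Kakeya sets and mergers,''
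arXiv:0901.2529.

\bibitem{GrRu} B.~Green and I.~Z. Ruzsa, ``On the arithmetic Kakeya conjecture
of Katz and Tao,'' arXiv:1712.02108.

\bibitem{Schofield} A.~Schofield, ``General representations of quivers,''
\emph{Proc. London Math. Soc.}, vol.~65, 1992.

\bibitem{CB} W.~Crawley-Boevey, ``Subrepresentations of general representations
of quivers,'' \emph{Bull. London Math. Soc.}, vol.~28, 1996.

\bibitem{Kleiman} S.~L. Kleiman, ``The transversality of a general translate,''
\emph{Compositio Math.}, vol.~28, 1974.

\bibitem{Fulton} W.~Fulton, \emph{Intersection Theory}, 2nd~ed. Springer, 1998.

\bibitem{Christ} M.~Christ, ``The optimal constants in
H\"older--Brascamp--Lieb inequalities for discrete Abelian groups,''
arXiv:1307.8442.

\bibitem{GeNa} Y.~Geng and C.~Nair, ``The capacity region of the two-receiver
Gaussian vector broadcast channel with private and common messages,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

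\bibitem{Flanders} H.~Flanders, ``On spaces of linear transformations with
bounded rank,'' \emph{J. London Math. Soc.}, vol.~37, 1962.

\end{thebibliography}

\end{document}
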